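\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

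\title{Optimal Monte Carlo complexity of elliptic PDEs with drift and killing on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many queries a randomized algorithm needs to evaluate the solution of an elliptic Dirichlet problem with constant diffusion, drift and killing on a convex domain in $\R^d$. A query tests whether a point lies in the domain and, if it does, returns the data at that point. For accuracy $\eps$ and P\'eclet number $\Pe$ the answer is $\eps^{-2}\sqrt{1+\min\{\Pe,d\}}$. The upper bound comes from a bisection algorithm which locates the exit of a Brownian path by testing Gaussian perturbations of it. For bounded P\'eclet number one sample takes a number of queries polylogarithmic in $d$, whereas Walk-on-Spheres needs at least of order $d$ steps. For large drift, a square root replaces the exponential dependence on $\Pe$ in the bounds of Kleinberg and Kruse (arXiv:2608.09494). The lower bound holds for all adaptive randomized algorithms. It is proved with random convex domains that have facets which the diffusion is likely to hit and which any single query is unlikely to see.
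\end{abstract}

\section{Introduction \& Problem formulation}

This work is about the cost of computing
\begin{equation}\label{eq:u}
u(x)=\E\Big[e^{-r\tau^x}g(X^x_{\tau^x})+\int_0^{\tau^x}e^{-rs}f(X^x_s)\dx s\Big],\qquad x\in D .
\end{equation}
Here $D\subseteq\R^d$ is an open, bounded, convex set, $X^x_t=x+bt+\sigma B_t$ for a standard Brownian motion $B$, a vector $b\in\R^d$ and an invertible matrix $\sigma$, the time $\tau^x$ is the first exit time of $X^x$ from $D$, and $r\ge0$. Formula \eqref{eq:u} represents the solution of the partial differential equation (PDE)
\begin{equation}\label{eq:pde}
\tfrac12\tr(\sigma\sigma^\top D^2u)+\langle b,\nabla u\rangle-ru+f=0\quad\text{on }D,\qquad u=g\quad\text{on }\partial D .
\end{equation}
The strength of the drift is measured by the P\'eclet number
\[
\Pe=\sup_{y,z\in D}\langle(\sigma\sigma^\top)^{-1}b,\,y-z\rangle .
\]
We ask how the cost of the best possible Monte Carlo method depends on the accuracy $\eps$, the dimension $d$, and $\Pe$.

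The standard method is Muller's Walk-on-Spheres algorithm \cite{Muller}. On a fixed convex domain it takes $O(\log(1/\eps))$ steps \cite{Motoo}; see \cite{BB} for general domains and \cite{Sabelfeld} for a version with drift. Its dependence on the dimension was studied for the Poisson equation by Grohs and Herrmann \cite{GH} and by Beznea et al.\ \cite{Beznea}. On convex domains the latter use $O(d\log(d/\eps))$ steps per walk and, for uniform accuracy, $d^2\eps^{-2}$ walks up to logarithms. The factor $d$ in the number of steps cannot be removed by a better analysis, because Brownian motion leaves a ball of radius $\rho$ in mean time $\rho^2/d$.

Our starting point is the work of Kleinberg and Kruse \cite{KK}. They remove the drift in \eqref{eq:pde} by a Girsanov transformation, and they prove Monte Carlo and neural network bounds that are polynomial in $d$, $\eps^{-1}$ and the norms of the transformed data \cite[Remark~2.5, Corollary~4.10, Theorem~5.6]{KK}. The Girsanov weight varies by the factor $e^{\Pe}$ over $D$, so the resulting bounds for $u$ are in general exponential in $\Pe$. Lower bounds for randomized algorithms are classical for integration \cite{Bakhvalov} and are known for elliptic equations on a fixed domain \cite{Heinrich}. They give the rate in $\eps$, and we know of none that identifies the joint role of $d$ and $\Pe$.

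We give an algorithm access to the problem through \emph{queries}. A query at $y\in\R^d$ tells whether $y\in D$ and, if so, returns $f(y)$ and $g(y)$. This is less information than the value of $\dist(y,\R^d\setminus D)$ which Walk-on-Spheres uses. Let $\comp(\eps,d,\Pe,\Lambda)$ be the least expected number of queries with which $u(x)$ can be computed to root mean square error $\eps$, in the worst case over normalized problems whose killing rate and Lipschitz constant of $g$ are at most $\Lambda$ (Definition~\ref{def:class}). Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and
\[
\kappa=\sqrt{1+\min\{\Pe,d\}} .
\]
Our main result, Theorem~\ref{thm:main}, states that for all $d$, $\Pe$, $\Lambda$ and all $\eps$ below an absolute constant
\begin{equation}\label{eq:main}
\frac{c\,\kappa}{\eps^{2}\log(1/\eps)}\;\le\;\comp(\eps,d,\Pe,\Lambda)\;\le\;\frac{C\kappa}{\eps^{2}}\,\log^{9/2}\Big(\frac{d\Lambda(1+\Pe)}{\eps}\Big).
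\end{equation}
Thus high dimension alone and strong drift alone each cost only logarithmic factors, while together they cost the square root of the smaller of the two. Each inequality needs its own construction.

First, we give an algorithm that finds the exit time and exit position of $X^x$ with $\kappa$ queries, up to logarithms (Theorem~\ref{thm:search} and Corollary~\ref{cor:exit}). No smoothness of $\partial D$ is required. The algorithm bisects the time axis. To decide whether an interval of length $\Delta$ may contain the exit, it adds Gaussian noise of variance slightly larger than $\Delta$ to the endpoint of the path and tests whether the result is still in $D$. By convexity, an exit is detected through a one-dimensional projection, so no factor of $d$ is lost. False alarms are rare because the perturbed point has nearly the same law as the path itself at a nearby time. Adaptive bisection has been used for one-dimensional passage times, for example in \cite{WW}, and adaptive refinement near smooth boundaries is analysed in \cite{HR}, where the refinement layer has width proportional to $\sqrt d$. The new elements here are the randomized test and its analysis. We also obtain a bound in the uniform norm used in \cite{Beznea,KK}, with $d\kappa\eps^{-2}$ queries per evaluation up to logarithms (Corollary~\ref{cor:sup}).

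Second, we show that no algorithm avoids the factor $\kappa$ (Proposition~\ref{prop:lower}). The hard instances have $f=0$, $r=0$ and linear boundary data, so the difficulty lies entirely in the geometry. Their domains are obtained by cutting random half-spaces off a fixed convex body. This idea goes back to Nazarov \cite{Nazarov}, and Chen et al.\ \cite{CDNSW} used Nazarov's polytope, intersected with a ball, for query lower bounds in convexity testing. In our construction the half-spaces are level sets of exponential martingales of $X^x$, and the fixed body is a sublevel set of their average, as in the method of mixtures of Robbins and Siegmund \cite{RS}.

Section~\ref{sec:rep} fixes the model and collects exit time estimates. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:err} analyses the resulting estimator. Section~\ref{sec:low} contains the lower bound and the main theorem. The inequalities of Hoeffding, Efron--Stein and Pinsker are used in their usual forms, see \cite{BLM}.

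\section{The Feynman--Kac representation and the query model}\label{sec:rep}

In this section we normalize the problem, define its complexity, and show that it is enough to observe $X^x$ on a very fine time grid. For continuous data, every solution of \eqref{eq:pde} in $C^2(D)\cap C(\overline D)$ is given by \eqref{eq:u} \cite[Section~5.7]{KS}. In general we take \eqref{eq:u} as the definition of $u$.

\begin{remark}\label{rem:normal}
The map $y\mapsto\sigma^{-1}y$ reduces \eqref{eq:pde} to the case $\sigma=\Id$, and a rotation or reflection makes the drift a nonnegative multiple of $e_1$. Let $w$ be the width of the new domain in direction $e_1$. After a translation, and after dividing space by $w$ and time by $w^2$, we have
\begin{equation}\label{eq:normal}
\sigma=\Id,\qquad b=\Pe\,e_1,\qquad D\subseteq S:=(-\tfrac12,\tfrac12)\times\R^{d-1},
\end{equation}
while $r$ and $f$ are multiplied by $w^2$. These maps preserve convexity and turn queries into queries. If only an enclosing slab is known, one uses its width, and $\Pe$ is replaced by the corresponding upper bound.
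\end{remark}

\begin{defi}\label{def:class}
Let $d\in\N$, $\Pe\ge0$ and $\Lambda\ge1$, and let $\sigma$ and $b$ be as in \eqref{eq:normal}. An \emph{instance} consists of an open, bounded, convex set $D\subseteq S$, a point $x\in D$, a number $r\in[0,\Lambda]$, a Borel function $f\colon D\to\R$ with $|f|\le1+\Pe$, and a $\Lambda$-Lipschitz function $g\colon\overline D\to[-1,1]$.

An \emph{algorithm} is given $d,\Pe,\Lambda,r,x$. It chooses query points one after another, as measurable functions of the earlier answers and of its internal randomness, and eventually stops and returns a number. We let $\comp(\eps,d,\Pe,\Lambda)$ be the infimum of all $q$ for which some algorithm, on every instance, makes at most $q$ queries in expectation and approximates $u(x)$ with root mean square error at most $\eps$.
\end{defi}

Unless stated otherwise, we fix an instance and write $X=X^x$ and $\tau=\tau^x$. We denote the filtration of $B$ by $(\cF_t)$. The next lemma implies $|u|\le4$, which explains the normalization of $f$.

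\begin{lemma}\label{lem:tau}
For every open set $D\subseteq S$, every $x\in D$ and every $k\in\N$,
\[
\E[\tau]\le\frac3{1+\Pe}\qquad\text{and}\qquad\P\Big[\tau>\frac{6k}{1+\Pe}\Big]\le2^{-k}.
\]
\end{lemma}

\begin{proof}
From every starting point, $\P[\tau>1]\le\P[X_1\in S]\le(2\pi)^{-1/2}<\frac12$. The Markov property gives $\E[\tau]\le2$. Optional stopping gives $\Pe\,\E[\tau]=\E[\langle e_1,X_\tau-x\rangle]\le1$. Adding the two bounds proves the first claim. The second follows from Markov's inequality and the Markov property.
\end{proof}

We will use three standard facts. If $D$ is open and convex and $y\notin D$, then there is a unit vector $v$ with
\begin{equation}\label{eq:sep}
\{z\in\R^d:\langle v,z-y\rangle\ge0\}\cap D=\emptyset .
\end{equation}
For a one-dimensional Brownian motion $W$ and $a,t>0$, the reflection principle gives
\begin{equation}\label{eq:refl}
\P\big[\max\nolimits_{s\le t}W_s\le a\big]\le a/\sqrt t .
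\end{equation}
Finally, let $W$ be a $k$-dimensional Brownian motion, let $0<\delta\le T$, and let $\osc(W;\delta,T)$ be the supremum of $\|W_t-W_s\|$ over $s,t\in[0,T]$ with $|t-s|\le\delta$. Doob's inequality on the $\lceil T/\delta\rceil$ intervals $[j\delta,(j+2)\delta]$, $0\le j<T/\delta$, gives
\begin{equation}\label{eq:osc}
\E[\osc(W;\delta,T)^4]\le Ck^2T\delta .
\end{equation}

\begin{lemma}\label{lem:grid}
Let $0<h\le\delta$ and $\vartheta=\inf\{t\in h\N:X_t\notin D\}$. Then $\vartheta\ge\tau$ and
\[
\P[\vartheta>\tau+\delta]\le\|b\|\sqrt\delta+C(h/\delta)^{1/5}.
\]
\end{lemma}

\begin{proof}
The inequality $\vartheta\ge\tau$ is clear. Condition on $\cF_\tau$ and choose $v$ as in \eqref{eq:sep} for $y=X_\tau$. Then $W_s=\langle v,B_{\tau+s}-B_\tau\rangle$ is a Brownian motion. If $\vartheta>\tau+\delta$, then $W_s\le\|b\|\delta$ for all $s\in[0,\delta]$ with $\tau+s\in h\N$. Every point of $[0,\delta]$ is within $h$ of such an $s$, so $\max_{s\le\delta}W_s\le\|b\|\delta+\osc(W;h,\delta)$. By \eqref{eq:refl} and \eqref{eq:osc}, this event has probability at most $\|b\|\sqrt\delta+a/\sqrt\delta+C\delta h/a^4$ for every $a>0$. Take $a=\sqrt\delta\,(h/\delta)^{1/5}$.
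\end{proof}

\section{A bisection algorithm with Gaussian probes}\label{sec:alg}

In this section we construct an algorithm which, with high probability, finds the time $\vartheta$ exactly while inspecting very few grid points. Lemma~\ref{lem:sound} shows that it rarely overlooks the exit, and Lemma~\ref{lem:count} bounds the number of intervals it refines.

Up to and including Theorem~\ref{thm:search}, $D\subseteq\R^d$ is any open convex set, $x\in D$, $b\in\R^d$ is arbitrary, and $X_t=x+bt+B_t$. Fix $T>0$, $L\in\N$ and $\eta\in(0,1)$, and put
\[
h=T2^{-L},\qquad\vartheta=\inf\{t\in h\N:X_t\notin D\},\qquad\ell=\lceil\log(2\cdot4^L/\eta)\rceil .
\]
Note that $\ell\ge\max\{L,3\}$. For $0\le k\le L$ let $\Delta_k=T2^{-k}$. The \emph{intervals of level $k$} are $I_{k,j}=((j-1)\Delta_k,j\Delta_k]$, $1\le j\le2^k$. Let $Z^i_{k,j}$ be independent standard Gaussian vectors in $\R^d$, independent of $B$.

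\begin{defi}\label{def:alg}
For $k<L$, the \emph{probes} of $I_{k,j}$ are the $200\ell$ random vectors
\[
Y^{a,i}_{k,j}=X_{j\Delta_k}-a\Delta_kb+\sqrt{2\ell\Delta_k}\,Z^i_{k,j},\qquad a\in\{0,1\},\quad1\le i\le100\ell .
\]
The interval is \emph{flagged} if $Y^{a,i}_{k,j}\notin D$ for at least $5\ell$ pairs $(a,i)$. To \emph{visit} $I_{k,j}$ means the following.
\begin{enumerate}[label=(\roman*)]
\item If $k<L$, query its probes. If the interval is flagged, visit its left half and then its right half.
\item If $k=L$, query $X_{jh}$. If $X_{jh}\notin D$, stop the whole algorithm with output $\bar\vartheta=jh$.
\end{enumerate}
The algorithm visits $(0,T]$. If it is never stopped, its output is $\bar\vartheta=\infty$.
\end{defi}

The path is generated only where it is needed. One first draws $X_T$. When an interval $(s,t]$ is halved, the value at its midpoint is drawn from the bridge law $\cN(\frac12(X_s+X_t),\frac{t-s}4\Id)$. The algorithm therefore needs $O(d)$ arithmetic operations and scalar Gaussian variables per query.

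\begin{lemma}\label{lem:sound}
Let $E$ be the event that $\vartheta\le T$ and that some interval of level less than $L$ contains $\vartheta$ and is not flagged. Then $\P[E]\le\eta2^{-L}$.
\end{lemma}

\begin{proof}
Fix $k<L$ and $s\in h\N\cap(0,T]$. Let $I_{k,j}$ be the interval containing $s$, and let $t=j\Delta_k$. We condition on $\cF_s$ and work on the event $\{\vartheta=s\}$. Choose $v$ as in \eqref{eq:sep} for $y=X_s$. Put $a=0$ if $\langle v,b\rangle\ge0$ and $a=1$ otherwise. Since $0\le t-s\le\Delta_k$, we have $(t-s-a\Delta_k)\langle v,b\rangle\ge0$, and hence
\[
\langle v,Y^{a,i}_{k,j}-X_s\rangle\ge\langle v,B_t-B_s\rangle+\sqrt{2\ell\Delta_k}\,\langle v,Z^i_{k,j}\rangle .
\]
The first term on the right is a centred Gaussian variable of variance at most $\Delta_k$. It is smaller than $-\sqrt{2\ell\Delta_k}$ with probability at most $e^{-\ell}$. The $100\ell$ events $\{\langle v,Z^i_{k,j}\rangle\ge1\}$ are independent, and each has probability greater than $0.15$. By Hoeffding's inequality, fewer than $5\ell$ of them occur with probability at most $e^{-2\ell}$. Outside these two exceptional events, \eqref{eq:sep} shows that $I_{k,j}$ is flagged. We multiply by $\P[\vartheta=s]$ and sum over $s$ and $k$ to get $\P[E]\le2Le^{-\ell}\le\eta2^{-L}$.
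\end{proof}

To count flagged intervals we compare a probe with a point of the path, by matching either their variances or their means. The two choices lead to the terms $\sqrt{\Pe}$ and $\sqrt d$ in $\kappa$.

\begin{lemma}\label{lem:gauss}
Let $\mu=\cN(y,s\Id)$ and $\mu'=\cN(y',s'\Id)$ with $y,y'\in\R^d$ and $s,s'>0$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $s'=s$ and $\ell\|y-y'\|^2\le s$, or
\item $y'=y$ and $1\le s'/s\le1+(2\ell\sqrt d)^{-1}$.
\end{enumerate}
Then $\mu'(A)\le5(\mu(A)+e^{-\ell})$ for every Borel set $A\subseteq\R^d$.
\end{lemma}

\begin{proof}
Let $R$ be the density of $\mu'$ with respect to $\mu$. In case (i),
\[
\log\int R^\ell\dx\mu=\frac{\ell(\ell-1)\|y-y'\|^2}{2s}\le\frac\ell2 .
\]
In case (ii) put $\gamma=s'/s-1$ and $p=\ell-1$, so that $p\gamma\le\frac12$. We compute the Gaussian integral and use $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$. This gives
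\[
\log\int R^\ell\dx\mu=-\frac d2\big(p\log(1+\gamma)+\log(1-p\gamma)\big)\le\frac d2(p+p^2)\gamma^2\le\frac18 .
\]
In both cases H\"older's inequality yields
\[
\mu'(A)\le e^{1/2}(\mu(A)+e^{-\ell})^{1-1/\ell}\le e^{3/2}(\mu(A)+e^{-\ell}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
For $k<L$ let $N_k$ be the number of flagged intervals of level $k$ whose left endpoint is smaller than $\vartheta$. Then
\[
\E[N_k]\le C\ell^2\big(1+\min\{\|b\|\sqrt T,\sqrt d\}\big).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_k$. The indicator that $I_{k,j}$ is flagged is at most $(5\ell)^{-1}\sum_{a,i}\ind\{Y^{a,i}_{k,j}\notin D\}$. Hence $\E[N_k]\le20(\Sigma_0+\Sigma_1)$, where
\[
\Sigma_a=\sum_{j=1}^{2^k}\P\big[\vartheta>(j-1)\Delta,\ Y^{a,1}_{k,j}\notin D\big].
\]
Fix $a$, and define
\[
J_1=2+\lceil9\ell^3\|b\|^2\Delta\rceil,\qquad J_2=1+\lceil6\ell^2\sqrt d\,\rceil,\qquad J=\min\{J_1,J_2\}.
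\]
For $j\ge J$ we look back to the time $s_j=(j-J)\Delta$. Given $\cF_{s_j}$, the probe $Y^{a,1}_{k,j}$ has law
\[
\mu'=\cN\big(X_{s_j}+(J-a)\Delta b,\ (J+2\ell)\Delta\Id\big).
\]
We now choose a time $t_j>s_j$ such that Lemma~\ref{lem:gauss} applies to $\mu'$ and the conditional law $\mu$ of $X_{t_j}$ given $\cF_{s_j}$.

If $J=J_1$, take $t_j=(j+2\ell)\Delta$. The variances agree, and the means differ by at most $3\ell\Delta\|b\|$. Condition (i) holds because $9\ell^3\Delta^2\|b\|^2\le J\Delta$.

Otherwise $J=J_2$, and we take $t_j=(j-a)\Delta$. The means agree, and the ratio of the variances is $1+(2\ell+a)/(J-a)\le1+(2\ell\sqrt d)^{-1}$. So condition (ii) holds.

In both cases $t_j\in h\N$, so $X_{t_j}\notin D$ implies $\vartheta\le t_j$. Since $\{\vartheta>(j-1)\Delta\}\subseteq\{\vartheta>s_j\}\in\cF_{s_j}$, Lemma~\ref{lem:gauss} with $A=\R^d\setminus D$ gives
\[
\P\big[\vartheta>(j-1)\Delta,\ Y^{a,1}_{k,j}\notin D\big]\le5\,\P[s_j<\vartheta\le t_j]+5e^{-\ell}.
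\]
No time belongs to more than $J+2\ell$ of the intervals $(s_j,t_j]$. We bound the terms with $j<J$ by one and use $2^ke^{-\ell}\le1$ to obtain
\[
\Sigma_a\le6J+10\ell+5 .
\]
From $J\le J_2$ we get $\Sigma_a\le C\ell^2\sqrt d$. From $J\le J_1$ and the trivial bound $\Sigma_a\le T/\Delta$ we get
\[
\Sigma_a\le C\ell+C\min\{\ell^3\|b\|^2\Delta,\ T/\Delta\}\le C\ell+C\ell^{3/2}\|b\|\sqrt T .\qedhere
\]
\end{proof}

\begin{theo}\label{thm:search}
With probability at least $1-\eta$, the algorithm of Definition~\ref{def:alg} returns $\vartheta$ if $\vartheta\le T$ and $\infty$ otherwise. Its expected number of queries is at most
\[
C\big(L+\log(1/\eta)\big)^4\big(1+\min\{\|b\|\sqrt T,\sqrt d\}\big).
\]
\end{theo}

\begin{proof}
The algorithm cannot stop at a grid time before $\vartheta$, and it visits intervals of level $L$ from left to right. If $\vartheta\le T$ and $E$ does not occur, it therefore reaches $(\vartheta-h,\vartheta]$ and stops there. If $\vartheta>T$, it returns $\infty$. The first claim now follows from Lemma~\ref{lem:sound}.

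Outside $E$, every visited interval has left endpoint smaller than $\vartheta$. Each one except $(0,T]$ is thus a half of an interval counted by some $N_k$. On $E$, at most $2^{L+1}$ intervals are visited. The expected number of visits is therefore at most
\[
1+2\sum_{k<L}\E[N_k]+2^{L+1}\P[E],
\]
and each visit makes at most $200\ell$ queries of its own. Lemmas~\ref{lem:sound} and~\ref{lem:count} finish the proof.
\end{proof}

For $b=0$ this bound depends neither on the dimension nor on the convex set. We now return to the instances of Definition~\ref{def:class}.

\begin{corollary}\label{cor:exit}
Let $\eta\in(0,\frac12]$, put
\[
T=\frac{12\lceil\log_2(1/\eta)\rceil}{1+\Pe},\qquad\delta=\frac{\eta^6}{d^2(1+\Pe)^2},
\]
and let $L\in\N$ be minimal with $h=T2^{-L}\le\eta^5\delta$. Let $\bar\tau=\min\{\bar\vartheta,T\}-h$. Then the event
\[
G=\Big\{X_{\bar\tau}\in D,\quad|\bar\tau-\tau|\le\frac\eta{1+\Pe},\quad\|X_{\bar\tau}-X_\tau\|\le\eta\Big\}
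\]
has probability at least $1-C\eta$, and the expected number of queries is at most $C\kappa\log^{9/2}(d(1+\Pe)/\eta)$.
\end{corollary}

\begin{proof}
Consider the four events that $\tau\le T/2$, that $\vartheta\le\tau+\delta$, that the output is as stated in Theorem~\ref{thm:search}, and that $\osc(B;\delta,T)\le\eta/2$. Each fails with probability at most $C\eta$. This follows from Lemma~\ref{lem:tau}, Lemma~\ref{lem:grid}, Theorem~\ref{thm:search} and \eqref{eq:osc}, respectively; for the last event we use $d^2T\delta\eta^{-4}\le T\eta^2\le C\eta$.

Suppose that all four occur. Since $\delta\le T/2$, we have $\vartheta\le T$ and $\bar\tau=\vartheta-h$. Hence $X_{\bar\tau}\in D$, $|\bar\tau-\tau|\le\delta$ and $\|X_{\bar\tau}-X_\tau\|\le\Pe\,\delta+\eta/2\le\eta$, so $G$ occurs. The cost bound follows from Theorem~\ref{thm:search}, because $L\le C\log(d(1+\Pe)/\eta)$ and $\|b\|^2T\le C\,\Pe\log(1/\eta)$.
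\end{proof}

\section{Error analysis for the bisection algorithm}\label{sec:err}

We now build an estimator of $u$ from Corollary~\ref{cor:exit}. Section~\ref{sec:bias} bounds its bias and its pointwise error, and Section~\ref{sec:sup} treats the uniform error.

Let $U$ be uniformly distributed on $[0,1]$ and independent of everything else. Let $\tilde f$ and $\tilde g$ agree with $f$ and $g$ on $D$ and vanish outside $D$. Define
\[
\xi=e^{-r\bar\tau}\tilde g(X_{\bar\tau})+\bar\tau\,e^{-rU\bar\tau}\tilde f(X_{U\bar\tau}).
\]
The decisions of the algorithm depend on the path only through the values already drawn. The two path values in $\xi$ can therefore be drawn from the Brownian bridges between those values, and $\xi$ costs two further queries. We write $\bar u_{n,\eta}(x)$ for the average of $n$ independent copies of $\xi$.

\subsection{Bias and pointwise error}\label{sec:bias}

\begin{lemma}\label{lem:bias}
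We have $|\xi|\le C\log(1/\eta)$, $\E[\xi^2]\le C$ and $|\E[\xi]-u(x)|\le C\Lambda\sqrt\eta$.
\end{lemma}

\begin{proof}
The first bound follows from $|\xi|\le1+(1+\Pe)\bar\tau$ and $\bar\tau\le T$. On $G$ we have $|\xi|\le2+(1+\Pe)\tau$, and $\E[(1+\Pe)^2\tau^2]\le C$ by Lemma~\ref{lem:tau}. Hence $\E[\xi^2]\le C+C\eta\log^2(1/\eta)\le C$.

Let $\xi_0$ be the random variable inside the expectation in \eqref{eq:u}. It also satisfies $\E[\xi_0^2]\le C$. Integrating $\xi$ over $U$ gives
\[
\xi_1=e^{-r\bar\tau}\tilde g(X_{\bar\tau})+\int_0^{\bar\tau}e^{-rs}\tilde f(X_s)\dx s .
\]
On $G$ we have $|\xi_1-\xi_0|\le(r+1+\Pe)|\bar\tau-\tau|+\Lambda\|X_{\bar\tau}-X_\tau\|\le3\Lambda\eta$. By the Cauchy--Schwarz inequality, the complement of $G$ contributes at most $C\sqrt\eta$ to $\E|\xi_1-\xi_0|$.
\end{proof}

\begin{theo}\label{thm:upper}
Let $\eps\in(0,\frac12]$. There are $n$ and $\eta$, depending only on $\eps$ and $\Lambda$, such that on every instance $\E[|\bar u_{n,\eta}(x)-u(x)|^2]\le\eps^2$ and the expected number of queries is at most
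\[
C\kappa\,\eps^{-2}\log^{9/2}\big(d\Lambda(1+\Pe)/\eps\big).
\]
\end{theo}

\begin{proof}
By Lemma~\ref{lem:bias}, the mean square error is at most $C\Lambda^2\eta+C/n$. Take $\eta=c(\eps/\Lambda)^2$ and $n=\lceil C\eps^{-2}\rceil$, and apply Corollary~\ref{cor:exit}.
\end{proof}

\subsection{Global $L^\infty$-error}\label{sec:sup}

As in \cite{Beznea,KK}, we pass to the uniform norm by combining Hoeffding's inequality with a fine spatial grid. This only requires a crude modulus of continuity for $u$.

\begin{lemma}\label{lem:holder}
Let $K=d\Lambda(1+\Pe)^2$. For all $x,y\in D$,
\[
|u(x)-g(x)|\le CK\dist(x,\partial D)^{1/4}\qquad\text{and}\qquad|u(x)-u(y)|\le CK\|x-y\|^{1/8}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\dist(x,\partial D)\le\frac12$. Apply \eqref{eq:sep} at a nearest boundary point and then \eqref{eq:refl}. This gives $\P[\tau>\rho]\le(1+\Pe)\sqrt\rho$. By the Markov property and Lemma~\ref{lem:tau}, $\E[\tau]\le\rho+3\sqrt\rho\le4\sqrt\rho$. Since $\E[\|B_\tau\|^2]=d\,\E[\tau]$, the first claim follows from
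\[
|u(x)-g(x)|\le(r+1+\Pe)\E[\tau]+\Lambda\big(\Pe\,\E[\tau]+\sqrt{d\,\E[\tau]}\big).
\]

For the second claim put $\rho=\|x-y\|^{1/2}$. Since $|u|\le4$, we may assume $0<\rho\le1$. If one of the two points is within $\rho$ of $\partial D$, then both are within $2\rho$, and we use the first claim and the Lipschitz continuity of $g$. Otherwise let $t=\rho^3$ and $z\in\{x,y\}$. Doob's inequality gives $\P[\tau^z\le t]\le C(\Pe^2t^2+dt)\rho^{-2}\le CK\rho$. With $u$ extended by zero outside $D$, the Markov property at time $t$ then yields
\[
\big|u(z)-e^{-rt}\,\E[u(z+bt+B_t)]\big|\le(1+\Pe)t+5\,\P[\tau^z\le t]\le CK\rho .
\]
The Gaussian average on the left is $Ct^{-1/2}$-Lipschitz in $z$, and $t^{-1/2}\|x-y\|=\sqrt\rho$.
\end{proof}

\begin{corollary}\label{cor:sup}
Let $\eps\in(0,\frac12]$ and $\lambda=\log(d\Lambda(1+\Pe)(1+\diam D)/\eps)$. There is a random function $\bar u$ on $D$ with $\E[\sup_{x\in D}|u(x)-\bar u(x)|]\le\eps$ whose evaluation at any given point takes at most $Cd\kappa\eps^{-2}\lambda^{15/2}$ queries in expectation.
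\end{corollary}

\begin{proof}
Let $[x]$ be a point nearest to $x$ in the cubic lattice of mesh $c\,d^{-1/2}(\eps/K)^8$. Put $\bar u(x)=\bar u_{n,\eta}([x])$ if $[x]\in D$, and $\bar u(x)=g(x)$ otherwise. We use the same $n$ copies of $(B,Z,U)$ for all lattice points and take $\eta=c(\eps/\Lambda)^2$. By Lemmas~\ref{lem:bias} and~\ref{lem:holder}, $\sup_x|u(x)-\E[\bar u(x)]|\le\eps/2$. The set $D$ contains at most $e^{Cd\lambda}$ lattice points, and $|\xi|\le C\lambda$. Hoeffding's inequality and a union bound give
\[
\E\big[\sup\nolimits_x|\bar u(x)-\E[\bar u(x)]|\big]\le C\lambda\sqrt{d\lambda/n}.
\]
Take $n=\lceil Cd\lambda^3\eps^{-2}\rceil$ and apply Corollary~\ref{cor:exit}.
\end{proof}

\section{Lower bounds and complexity analysis}\label{sec:low}

In this section we show that Theorem~\ref{thm:upper} is optimal up to logarithms. Section~\ref{sec:info} bounds what adaptive queries can learn about a random instance. Section~\ref{sec:dom} constructs the hard domains, and Section~\ref{sec:comp} combines the two. Throughout, $\eps_0=10^{-10}$.

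\subsection{Information in adaptive queries}\label{sec:info}

Let $H$ be a finite set with weights $\nu_i>0$, $i\in H$. For $\gamma\in[1,2]$ let $Q_\gamma$ be the product measure on $\{0,1\}^H$ with $Q_\gamma(\omega_i=0)=e^{-\gamma\nu_i}$.

\begin{lemma}\label{lem:info}
Let an instance be assigned to every $\omega\in\{0,1\}^H$, all with the same $x$ and $r$, and let $F(\omega)$ be the corresponding value $u(x)$. Let $\alpha,\rho>0$ and $0<\eps\le\alpha/16$, and assume the following.
\begin{enumerate}[label=(\roman*)]
\item There is a Borel map $\R^d\ni y\mapsto H_y\subseteq H$ with $\sum_{i\in H_y}\nu_i\le\rho$ such that the answer to a query at $y$ depends on $\omega$ only through $(\omega_i)_{i\in H_y}$.
\item The function $\phi(\gamma)=\int F\dx Q_\gamma$ satisfies $|\phi'|\ge\alpha$ on $[1,2]$.
\item For every $\gamma\in[1,2]$, the variance of $F$ under $Q_\gamma$ is at most $\eps^2$.
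\end{enumerate}
If an algorithm has root mean square error at most $\eps$ and makes at most $q$ queries in expectation on each of these instances, then $q\ge2^{-12}\alpha^2\rho^{-1}\eps^{-2}$.
\end{lemma}

\begin{proof}
Put $\gamma'=1+16\eps/\alpha\le2$, so that $|\phi(\gamma')-\phi(1)|\ge16\eps$. Draw $\omega$ from $Q_\gamma$, where $\gamma\in\{1,\gamma'\}$. By (iii), the output has $L^2$-distance at most $2\eps$ from $\phi(\gamma)$. It therefore differs from $\phi(\gamma)$ by $8\eps$ or more with probability at most $\frac1{16}$. Abort the algorithm if it asks for more than $16q$ queries, which also has probability at most $\frac1{16}$. This yields a test between $\gamma=1$ and $\gamma=\gamma'$ with both error probabilities at most $\frac18$.

Let the transcript consist of the internal randomness and of all bits $\omega_i$, $i\in H_y$, for all queried points $y$. By (i), it determines the outcome of the test. Its two laws thus have total variation distance at least $\frac34$. By Pinsker's inequality, the relative entropy of its law under $\gamma'$ with respect to its law under $1$ is at least $1$.

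On the other hand, given the transcript before a query, the query point is fixed and the bits not yet revealed still have their product law. The bit $\omega_i$ is distributed as the indicator that a Poisson variable of mean $\gamma\nu_i$ is positive. The relative entropy of its two laws is therefore at most that of the two Poisson laws, which equals
\[
\nu_i(\gamma'\log\gamma'-\gamma'+1)\le\nu_i(\gamma'-1)^2 .
\]
The chain rule for relative entropy and (i) now give $1\le16q\rho(16\eps/\alpha)^2$.
\end{proof}

As a first application we recover in our model the classical Monte Carlo bound of Bakhvalov \cite{Bakhvalov}. It is needed only when $\kappa$ is of logarithmic size.

\begin{lemma}\label{lem:base}
For all $d$, $\Pe$, $\Lambda$ and $\eps\in(0,\eps_0]$ we have $\comp(\eps,d,\Pe,\Lambda)\ge c\eps^{-2}$.
\end{lemma}

\begin{proof}
Take $x=0$, $r=0$ and $g=0$. The exit time $\tau_S$ from $S$ satisfies
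\[
\tfrac12=\E|\langle e_1,X_{\tau_S}\rangle|\le\Pe\,\E[\tau_S]+\sqrt{\E[\tau_S]},
\]
and so $(1+\Pe)\E[\tau_S]\ge\frac1{16}$. Let $D$ be the intersection of $S$ with a ball around $0$ so large that $s:=(1+\Pe)\E[\tau]\in[\frac1{32},3]$. The measure $A\mapsto\E[\int_0^\tau\ind_A(X_t)\dx t]$ has no atoms. We can thus divide $D$ into $N=\lceil9\eps^{-2}\rceil$ Borel sets $D_1,\dots,D_N$ of equal measure. For $f=(1+\Pe)\sum_i\omega_i\ind_{D_i}$ we get $F(\omega)=\frac sN\sum_i\omega_i$. Lemma~\ref{lem:info} applies with $\nu_i=1$, $\rho=1$ and $\alpha=e^{-2}/32$.
\end{proof}

\subsection{Convex domains with hidden facets}\label{sec:dom}

Let $x=0$, and let $m\ge8$ be an integer with
\begin{equation}\label{eq:m}
32m^2\le\min\{\Pe,d-1\}.
\end{equation}
Define
\[
t_0=\frac1{8\,\Pe},\qquad\beta=\Big(\frac{32m\,\Pe-256m^2}{d-1}\Big)^{1/2}>0,\qquad\Theta=\{-16m\}\times\{-\beta,\beta\}^{d-1}.
\]
Every $\theta\in\Theta$ satisfies $\|\theta\|^2=32m\,\Pe=-2\langle\theta,b\rangle$. Consequently $\|\theta\|^2t_0=4m$, and
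\[
\mathcal E^\theta_t:=e^{\langle\theta,X_t\rangle}=e^{\langle\theta,B_t\rangle-\|\theta\|^2t/2}
\]
is a martingale. We average these exponentials and define
\[
M(y)=\frac1{|\Theta|}\sum_{\theta\in\Theta}e^{\langle\theta,y\rangle}=e^{-16my_1}\prod_{k=2}^d\cosh(\beta y_k),\qquad D_*=\{y\in S:M(y)<500\}.
\]
The set $D_*$ is open, bounded and convex, and it contains $0$. Let $\tau_*$ be the exit time of $X$ from $D_*$.

Let $H=\Theta\times\{m+1,\dots,2m\}$. For $i=(\theta,a)\in H$ put
\[
A_i=\{y\in\R^d:\langle\theta,y\rangle\ge a\},\qquad\zeta_i=\inf\{t\ge0:X_t\in A_i\}.
\]
Give the half-space $A_i$ the weight $e^a/|H|$. Summing a geometric series shows that a single point lies in half-spaces of total weight
\begin{equation}\label{eq:point}
\frac1{|H|}\sum_{i=(\theta,a)\in H}e^a\,\ind\{y\in A_i\}\le\frac{2M(y)}m ,
\end{equation}
which is $O(1/m)$ on $D_*$. In contrast, the next lemma shows that the weight
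\[
V_t=\frac1{|H|}\sum_{i=(\theta,a)\in H}e^a\,\ind\{\zeta_i\le t\}
\]
swept by the path reaches order one with probability bounded away from zero. We write $V_\infty=\lim_{t\to\infty}V_t$.

\begin{lemma}\label{lem:sweep}
For every $i=(\theta,a)\in H$ we have $\P[\zeta_i<\infty]\le e^{-a}$. Moreover,
\[
\P\big[\tau_*>2t_0,\ V_{t_0}\ge\tfrac14,\ V_\infty\le500\big]\ge\tfrac1{400}.
\]
\end{lemma}

\begin{proof}
The first claim is the maximal inequality for the positive martingale $\mathcal E^\theta$. It implies $\E[V_\infty]\le1$, so $\P[V_\infty>500]\le\frac1{500}$. Next, $M(X_t)$ is a positive martingale starting at $1$, and the drift moves the path by $\frac14$ up to time $2t_0$. The maximal inequalities and $\Pe\ge2048$ give
\[
\P[\tau_*\le2t_0]\le\frac1{500}+\P\Big[\sup_{t\le2t_0}|\langle e_1,B_t\rangle|\ge\frac14\Big]\le\frac1{500}+\frac4\Pe\le\frac2{500}.
\]

It remains to bound $V_{t_0}$ from below, which we do by the second moment method. The variable $\langle\theta,X_{t_0}\rangle$ has law $\cN(-2m,4m)$. Under the measure with density $\mathcal E^\theta_{t_0}$ it has law $\cN(2m,4m)$. Optional stopping and $a\le2m$ therefore give
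\[
e^a\,\P[\zeta_i\le t_0]=\E\big[\mathcal E^\theta_{t_0}\ind\{\zeta_i\le t_0\}\big]\ge\E\big[\mathcal E^\theta_{t_0}\ind\{\langle\theta,X_{t_0}\rangle\ge2m\}\big]=\tfrac12 .
\]
Hence $\E[V_{t_0}]\ge\frac12$.

Now let $i=(\theta,a)$ and $i'=(\theta',a')$. The process
\[
\mathcal E^\theta_{\zeta_i\wedge t}\;\mathcal E^{\theta'}_{\zeta_{i'}\wedge t}\;\exp\big(-\langle\theta,\theta'\rangle(\zeta_i\wedge\zeta_{i'}\wedge t)\big)
\]
is the stochastic exponential of $\langle\theta,B_{\zeta_i\wedge t}\rangle+\langle\theta',B_{\zeta_{i'}\wedge t}\rangle$, so its expectation is at most $1$. Since $e^a\ind\{\zeta_i\le t_0\}\le\mathcal E^\theta_{\zeta_i\wedge t_0}$, it follows that
\[
e^{a+a'}\,\P[\zeta_i\le t_0,\ \zeta_{i'}\le t_0]\le e^{t_0|\langle\theta,\theta'\rangle|}.
\]
If $\theta$ and $\theta'$ are independent and uniform on $\Theta$, then $t_0\langle\theta,\theta'\rangle=32m^2/\Pe+t_0\beta^2R$, where $R$ is a sum of $d-1$ independent uniform signs and $t_0\beta^2\le4m/(d-1)$. We average over $i$ and $i'$, and use $\E[e^{s|R|}]\le2e^{s^2(d-1)/2}$ and \eqref{eq:m}. This gives
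\[
\E[V_{t_0}^2]\le2\exp\Big(\frac{32m^2}\Pe+\frac{8m^2}{d-1}\Big)\le2e^{5/4}<7 .
\]
By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\E\big[V_{t_0}\ind\{V_{t_0}\ge\tfrac14\}\big]\le\big(7\,\P[V_{t_0}\ge\tfrac14]\big)^{1/2}.
\]
Thus $\P[V_{t_0}\ge\frac14]\ge\frac1{112}$, and the lemma follows from $\frac1{112}-\frac3{500}>\frac1{400}$.
\end{proof}

\subsection{The complexity of elliptic PDEs with drift}\label{sec:comp}

For $\omega\in\{0,1\}^H$ let
\[
D_\omega=D_*\setminus\bigcup_{i:\,\omega_i=1}A_i .
\]
This is an open, bounded, convex subset of $S$ which contains $0$.

\begin{propo}\label{prop:lower}
Let $\eps\in(0,\eps_0]$, and let $m\ge2\log(1/\eps)$ be an integer satisfying \eqref{eq:m}. Consider the instances with $D=D_\omega$, $x=0$, $r=0$, $f=0$ and $g(y)=y_1$. An algorithm with root mean square error at most $\eps$ on all of them makes at least $cm\eps^{-2}$ queries in expectation on one of them.
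\end{propo}

\begin{proof}
Note that $m\ge8$. The exit time from $D_\omega$ is $\tau_\omega=\tau_*\wedge\min\{\zeta_i:\omega_i=1\}$, and optional stopping gives $F(\omega)=u(0)=\Pe\,\E[\tau_\omega]$. We check the three assumptions of Lemma~\ref{lem:info} with $\nu_i=e^a/(500|H|)$ for $i=(\theta,a)$.

(i) Put $H_y=\emptyset$ for $y\notin D_*$, and $H_y=\{i:y\in A_i\}$ for $y\in D_*$. By \eqref{eq:point} we may take $\rho=2/m$.

(ii) Fix the path $X$. The $Q_\gamma$-probability that $\omega_i=0$ for all $i$ with $\zeta_i\le t$ is $e^{-\gamma V_t/500}$. By Fubini's theorem,
\[
\phi(\gamma)=\Pe\,\E\Big[\int_0^{\tau_*}e^{-\gamma V_t/500}\dx t\Big].
\]
We may differentiate under the expectation, since $V_t\le e^{2m}$ and $\E[\tau_*]<\infty$. Keeping only the times $t\in[t_0,2t_0]$ and the event of Lemma~\ref{lem:sweep}, we find for $\gamma\in[1,2]$ that
\[
-\phi'(\gamma)=\Pe\,\E\Big[\int_0^{\tau_*}\frac{V_t}{500}\,e^{-\gamma V_t/500}\dx t\Big]\ge\Pe\,t_0\cdot\frac{e^{-2}}{2000}\cdot\frac1{400}>10^{-8}=:\alpha .
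\]
In particular $\eps\le\alpha/16$.

(iii) Changing the bit $\omega_i$ changes $\tau_\omega$ by at most $(\tau_*-\zeta_i)^+$. By the strong Markov property at $\zeta_i$ and Lemmas~\ref{lem:tau} and~\ref{lem:sweep}, it changes $F$ by at most $3\,\P[\zeta_i<\infty]\le3e^{-a}$. Since $Q_\gamma(\omega_i=1)\le2\nu_i$, the Efron--Stein inequality bounds the variance of $F$ by
\[
\sum_{i=(\theta,a)\in H}2\nu_i\cdot9e^{-2a}\le e^{-m}\le\eps^2 .
\]
Lemma~\ref{lem:info} now gives the lower bound $2^{-13}\alpha^2m\eps^{-2}$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $d\in\N$, $\Pe\ge0$, $\Lambda\ge1$ and $\eps\in(0,\eps_0]$, with $\kappa=\sqrt{1+\min\{\Pe,d\}}$,
\[
\frac{c\,\kappa}{\eps^2\log(1/\eps)}\le\comp(\eps,d,\Pe,\Lambda)\le\frac{C\kappa}{\eps^2}\,\log^{9/2}\Big(\frac{d\Lambda(1+\Pe)}\eps\Big).
\]
If $\kappa\ge C\log(1/\eps)$, then the lower bound improves to $c\kappa\eps^{-2}$, and it holds even when the algorithm knows that $r=0$, $f=0$ and $g(y)=y_1$.
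\end{theo}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $m\ge0$ be the largest integer satisfying \eqref{eq:m}. Then $\kappa^2\le2+32(m+1)^2$, so $\kappa\le6(m+1)$. If $m\ge2\log(1/\eps)$, Proposition~\ref{prop:lower} gives the lower bound $c\kappa\eps^{-2}$ with the stated data. Otherwise $\kappa<18\log(1/\eps)$, and the lower bound follows from Lemma~\ref{lem:base}.
\end{proof}

\begin{remark}
We end with some comments on the scope of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item \emph{Comparison with Walk-on-Spheres.} Let $b=0$, and take the domain from the proof of Lemma~\ref{lem:base}, for which $\E[\tau]\ge\frac1{32}$. A step across an inscribed ball advances time by at most $\frac1{4d}$ in conditional mean. Any walk on inscribed spheres which stops with mean remaining time at most $\frac1{64}$ thus needs at least $d/16$ steps on average. Corollary~\ref{cor:exit} reduces the number of queries per sample from order $d$ to a power of $\log d$, and the arithmetic cost from order $d^2$ to $d$ times a power of $\log d$. These statements are asymptotic. We have not optimized the constants or the logarithms.

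\item \emph{Stronger queries.} Proposition~\ref{prop:lower} remains valid if a query outside $D$ also returns a separating hyperplane. Outside $D_*$ the oracle can return one that separates from $D_*$, and inside $D_*$ the proof already reveals every removed half-space containing the query point. If a query returns the exact distance to $\R^d\setminus D$ in the normalized coordinates, then the upper bound still holds, but our proof of Proposition~\ref{prop:lower} does not apply. We do not know whether the full factor $\kappa$ is necessary in that model.

\item \emph{The role of convexity.} In the upper bounds, convexity enters only through the half-space property \eqref{eq:sep}. In particular, the proof of Lemma~\ref{lem:count} works for every Borel set $D$.
\end{enumerate}
\end{remark}

\end{document}
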